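# Pruning untestable patterns in stratified data in linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

To mine significant patterns in data with $K$ strata, one must bound, for each visited pattern, the largest Cochran-Mantel-Haenszel statistic that a descendant could attain. Llinares-López, Papaxanthos, Bodenham and Borgwardt compute this bound in $O(K\log K)$ time, provided the support in every stratum is at most the size of that stratum's smaller class. We remove this hypothesis and decide the pruning criterion exactly in deterministic $O(K)$ time, for any sample size and at every significance level their search reaches. After a change of support in one stratum, the decision can be updated in time independent of $K$. The bound itself is computed exactly in $O(K\log\log K)$ time on all inputs, and in $O(K)$ time whenever it, or the total support, is polynomial in $K$ and the word length. Our algorithms use integer rounding. We prove that with arithmetic and comparisons alone, $\Omega(K\log K)$ operations are necessary.

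## 1 Introduction

*Significant pattern mining* looks for combinations of items whose occurrence is statistically associated with a class label. There are exponentially many candidates, so a plain Bonferroni correction has little power. Tarone [2] observed that a discrete hypothesis whose smallest attainable $p$-value exceeds the significance threshold can be left out of the correction. Terada et al. [3] turned this notion of *testability* into a way of pruning the search space.

Llinares-López et al. [1] extended the approach to data stratified by a categorical covariate, using the Cochran-Mantel-Haenszel (CMH) test [4]. Their algorithm, FastCMH, prunes by maximising the attainable statistic over a $K$-dimensional box of supports. Their main theorem solves this problem in $O(K\log K)$ time by sorting the strata. The same procedure underlies the later methods for itemsets [5] and genomic intervals [6], and to our knowledge it is the best one known. Terada et al. [7] handle covariates with a different test.

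The theorem has two limitations. It requires the support to be small in *every* stratum, so a single small stratum can switch pruning off. It also makes pruning asymptotically more expensive than the test itself, which takes $O(K)$ time.

*The aim of this article is an exact pruning rule that applies to every pattern and costs no more than one evaluation of the CMH statistic.*

After fixing notation (Section 2), we prove that the strata kept by an optimal solution are separated from the others by a gap, so that a coarse rounding of the sort keys loses nothing. This gives the linear-time rule and its incremental version (Section 3). We then show that the new rule can prune exponentially more patterns, and that its running time cannot be reached by arithmetic and comparisons alone (Section 4). Proofs are in the Appendix.

## 2 Testability and the pruning problem

### 2.1 The CMH statistic

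Stratum $i\in\{1,\dots,K\}$ contains $n_i$ transactions, of which $n_{ic}$ have label $c\in\{0,1\}$. Put $n=\sum_i n_i$ and $\gamma_i=n_{i1}/n_i$. A stratum with only one label contributes nothing to the statistic, so we assume $n_{i0},n_{i1}\ge1$.

Suppose a pattern occurs in $x_i$ transactions of stratum $i$, of which $a_i$ have label 1. Its total support is $X=\sum_i x_i$, and its statistic is

$$
T_{\rm cmh}=\frac{\big(\sum_i (a_i-\gamma_ix_i)\big)^2}{\sum_i v_i(x_i)},\qquad v_i(z)=\gamma_i(1-\gamma_i)\,z\Big(1-\frac z{n_i}\Big),
$$

with $0/0=0$. The $p$-value is $Q(T_{\rm cmh})$, where $Q$ is the upper tail of the $\chi^2_1$ distribution. We will use the standard bound $Q(t)\le e^{-t/2}$.

### 2.2 Search space pruning

Let $T^{\max}(x)$ be the maximum of $T_{\rm cmh}$ over all feasible counts $\max(0,x_i-n_{i0})\le a_i\le\min(x_i,n_{i1})$. A pattern is testable at level $\delta$ if $Q(T^{\max}(x))\le\delta$. Supports can only decrease down the search tree, so all descendants are untestable when the *pruning criterion* holds:

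$$
Q(T_{\rm prune})>\delta,\qquad\text{where}\quad T_{\rm prune}=\max_{z\in\mathbb Z^K,\ 0\le z\le x}T^{\max}(z).
$$

Theorem 1 of [1] computes $T_{\rm prune}$ in $O(K\log K)$ time under the hypothesis

$$
x_i\le\min(n_{i0},n_{i1})\quad\text{for all } i. \tag{1}
$$

When (1) fails, FastCMH does not prune.

### 2.3 Model of computation

As in [1], an exact arithmetic operation or comparison costs one step. We also use the usual instructions on machine words of $w>\log_2 n$ bits: integer arithmetic including division, shifts, Boolean operations and array access. The most significant bit of a word can then be found in constant time [8]. These instructions are applied only to integers of $O(w)$ bits. Throughout,

$$R=\max(K,w).$$

Faster integer sorting does not by itself give a linear bound. The sort keys of [1] have $\Theta(\log n)$ bits, so radix sort is linear only when $n\le K^{O(1)}$. Han [9] sorts $K$ integers deterministically in $O(K\log\log K)$ time and linear space, and linear time for all word lengths remains open (see [10]).

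## 3 Exact pruning in linear time

### 3.1 The Algorithm

**Arbitrary supports.** Let $I=\{i:x_i\ge1\}$ and fix a label $c$. For $i\in I$ define

$$
p_i=\frac{n_{ic}}{n_i},\qquad y_i=\min(x_i,n_{ic}),\qquad l_i=(1-p_i)y_i,\qquad \beta_i=p_i\Big(1-\frac{y_i}{n_i}\Big). \tag{2}
$$

Then $l_i>0$ and $0<\beta_i<1$. For $A\subseteq I$ let

$$
L(A)=\sum_{i\in A}l_i,\qquad V(A)=\sum_{i\in A}\beta_il_i,\qquad h(A)=\frac{L(A)^2}{V(A)},\qquad H_c=\max_{A\subseteq I}h(A).
$$

**Proposition 1.** *For every $x$ with $0\le x_i\le n_i$, we have $T_{\rm prune}=\max(H_0,H_1)$. Each $H_c$ is attained by a set of the form $\{i\in I:\beta_i<s\}$. If $c$ and $A$ attain the overall maximum, then setting $z_i=y_i$ on $A$ and $z_i=0$ elsewhere gives a maximiser of $T^{\max}$ over $0\le z\le x$.*

Under (1) we have $y_i=x_i$, and this is the reduction of [1]. Clipping $x_i$ separately for each label is what removes the hypothesis. The optimality of a threshold set is also an instance of Neill's subset scanning property [11].

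**The gap.** Write $o_i=\beta_i/(1-\beta_i)$. The next proposition is the central step. It depends on the counts being integers.

**Proposition 2.** *If $0<t\le H_c$, there is a nonempty $A\subseteq I$ with $h(A)\ge t$ such that*

$$
o_j>\Big(1+\frac1{2\min(t,2X)}\Big)o_i\qquad\text{for all } i\in A,\ j\in I\setminus A .
$$

For a given $t$, the gap does not shrink as the strata become larger or more numerous. We exploit it by bucketing, an idea familiar from Gonzalez's maximum gap algorithm [13].

**Rounding.** Let $\tau\ge1$ be an integer of $O(w)$ bits, and put $E=2\lceil\log_2n\rceil$. Define

$$
e_i=\lfloor\log_2o_i\rfloor,\qquad \kappa_i=2\tau(e_i+E)+\big\lfloor2\tau(2^{-e_i}o_i-1)\big\rfloor. \tag{3}
$$

The key $\kappa_i$ is a short floating-point encoding of $o_i$. We have $o_i=P_i/(n_i^2-P_i)$ for the integer $P_i=n_{ic}(n_i-y_i)\in[1,n_i^2-1]$. Hence $-E\le e_i<E$, the key takes $O(1)$ word operations to compute, and

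$$0\le\kappa_i<M:=8\tau\lceil\log_2n\rceil .$$

So the keys have only $\log_2\tau+\log_2\log_2 n+O(1)$ bits.

> **Algorithm 1: Rounded evaluation of $T_{\rm prune}$**
>
> **Input:** the margins, the supports $x$ and the integer $\tau$.
>
> 1. For each $c\in\{0,1\}$, carry out steps 2–4.
> 2. Compute $l_i,\beta_i,\kappa_i$ for all $i\in I$ by (2) and (3).
> 3. Radix sort $I$ by $\kappa_i$ in base $R$ (Lemma 1 in the Appendix).
> 4. Scan the sorted list, keeping exact running sums of $l_i$ and $\beta_il_i$. Evaluate $h(A_b)$, where $A_b=\{i\in I:\kappa_i\le b\}$, for each key $b$ that occurs.
> 5. Return the largest value found, $\widehat T_\tau$, or $0$ if $I$ is empty.

Only the order of the strata is rounded. The sums are exact.

**Proposition 3.** *For every $x$:*

1. $\min(T_{\rm prune},\tau)\le\widehat T_\tau\le T_{\rm prune}$;
2. $\widehat T_\tau=T_{\rm prune}$ *whenever* $\tau\ge\min(T_{\rm prune},2X)$;
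3. $\widehat T_\tau\ge\big(1-(2\tau+1)^{-2}\big)T_{\rm prune}$.

We can now state the main result.

**Theorem 1.** *The following deterministic worst-case bounds hold for all margins and all supports $0\le x_i\le n_i$.*

*(a) Algorithm 1 determines $\min(T_{\rm prune},\tau)$ exactly in $O(K(1+\log_R\tau))$ time. This is $O(K)$ for $\tau\le R^{O(1)}$.*

*(b) For any constant $C$ and any level $\delta\ge\exp(-R^C)$, the pruning criterion can be decided exactly in $O(K)$ time.*

*(c) With $\Lambda=\min(T_{\rm prune},X)$, the exact value of $T_{\rm prune}$ and a maximiser can be computed in time*

$$O\Big(K\cdot\min\big\{1+\log_R(1+\Lambda),\ \log\log(K+4)\big\}\Big).$$

Part (b) covers every call made by FastCMH. For a target error rate $\alpha$, that algorithm lowers $\delta$ by a fixed factor, and does so only when $\delta$ times its count of testable patterns exceeds $\alpha$. If that counter fits in a constant number of words and $\alpha$ is fixed, then $\delta\ge2^{-O(w)}$ throughout the run, and $\tau=O(w)$ suffices. On the grid used in [1], where $\delta\ge10^{-30}$, one can take $\tau=139$.

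Linear time is optimal. At $x=0$ we have $T_{\rm prune}=0$, while raising any single $x_i$ to $n_{i1}$ gives $T_{\rm prune}\ge n_i$. With large strata, every coordinate must therefore be read.

### 3.2 Incremental evaluation

Successive patterns may differ in only a few strata. The buckets in (3) are fixed in advance, and each stratum contributes additively to one bucket per label. This lets us avoid reading the unchanged strata.

**Theorem 2.** *Let $0<t\le\tau$ and $M=8\tau\lceil\log_2n\rceil$. In $O(K+M)$ time one can build a deterministic data structure, storing $O(M)$ numbers besides the input, that supports:*

- *replacing one $x_i$ by any value in $\{0,\dots,n_i\}$, in $O(\log^2M)$ time;*
- *deciding exactly whether $T_{\rm prune}\ge t$, in $O(\log M)$ time;*
- *replacing $t$ by any value in $(0,\tau]$, in $O(M)$ time.*

For pruning at a level $\delta<1$, take $t=Q^{-1}(\delta)$ and $\tau=\lceil2\ln(1/\delta)\rceil$. An update followed by a decision then costs

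$$O\big((1+\log\log n+\log\log(2/\delta))^2\big),$$

whatever the number of strata.

## 4 Comparison with sorting-based pruning

The comparisons in this section are analytical. We report no experiments.

**Pruning.** Suppose stratum 1 consists of one case and one control, both containing all $m$ items, and all other transactions are empty. Every nonempty itemset has $x=(2,0,\dots,0)$, which violates (1). The rule of [1] therefore visits all $2^m$ itemsets. Proposition 1 gives $T_{\rm prune}=2$, and $Q(2)>0.15$. At any level $\delta\le0.15$, the new rule visits only the root and the $m$ singletons.

**Speed.** An *algebraic computation tree* may use $+,-,\times,\div$, real constants and sign tests. For each $K$, the procedure of [1] is such a tree, of depth $O(K\log K)$ and valid for all sample sizes. No tree of this kind does better.

**Theorem 3.** *Consider the instances with $x_i=1$, $n_i=N$ and $n_{i0}=r_i$ for all $i$. Any algebraic computation tree that decides whether $T_{\rm prune}\ge8K$, for all integer inputs $(N,r_1,\dots,r_K)$ with $0<r_i<N$, has depth $\Omega(K\log K)$.*

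These instances satisfy (1) and have $X=K$. Algorithm 1 with $\tau=2K$ computes $T_{\rm prune}$ exactly on all of them in $O(K)$ time. The two models are thus separated on the same inputs.

## 5 Conclusions

The CMH pruning criterion can be decided exactly, for every support vector, in optimal linear time. It can also be maintained at a cost per update that does not depend on $K$. Both results come from a gap around the optimal cut.

We have not shown that the exact *value* of $T_{\rm prune}$ can always be found in linear time. When both $T_{\rm prune}$ and $X$ are superpolynomial in $R$, we obtain it exactly in $O(K\log\log K)$ time, or within relative error $R^{-C}$ in $O(K)$ time for any constant $C$. This remaining case does not affect the pruning decisions of Theorem 1(b).

## A Appendix: Proofs

### Proof of Proposition 1

For a label $c$, let $u_i(z)=\min(z,n_{ic})-p_iz\ge0$, where $p_i=n_{ic}/n_i$. At support $z$, the largest feasible value of $a_i-\gamma_iz$ is $u_i(z)$ with $c=1$, and the smallest is $-u_i(z)$ with $c=0$. Hence

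$$
T^{\max}(z)=\max_{c}\frac{\big(\sum_iu_i(z_i)\big)^2}{\sum_iv_i(z_i)} .
$$

Fix $c$, and note that $\gamma_i(1-\gamma_i)=p_i(1-p_i)$. We claim that for $i\in I$ and $0\le z\le x_i$,

$$
u_i(z)\le l_i\qquad\text{and}\qquad v_i(z)\ge\beta_iu_i(z), \tag{4}
$$

with equality in both at $z=y_i$. There are two cases.

- If $z\le y_i$, then $u_i(z)=(1-p_i)z\le l_i$ and $v_i(z)=p_i(1-z/n_i)u_i(z)\ge\beta_iu_i(z)$.
- If $z>y_i$, then $y_i=n_{ic}=p_in_i$ and $\beta_i=p_i(1-p_i)$. So $u_i(z)=p_i(n_i-z)\le l_i$ and $v_i(z)=(1-p_i)(z/n_i)u_i(z)\ge\beta_iu_i(z)$.

By the equality case, every $h(A)$ is attained by taking $z_i=y_i$ on $A$ and $z_i=0$ elsewhere.

For the converse we linearise the objective with an auxiliary parameter, as is done for scan statistics in [12]. Take $0\le z\le x$ with $U=\sum_iu_i(z_i)>0$. Then $W=\sum_iv_i(z_i)>0$ by (4). Put $\lambda=U/W$ and $A=\{i\in I:\beta_i<2/\lambda\}$. By (4),

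$$
\frac{U^2}{W}=2\lambda U-\lambda^2W\le\sum_{i\in I}u_i(z_i)(2\lambda-\lambda^2\beta_i)\le2\lambda L(A)-\lambda^2V(A)\le h(A).
$$

Thus every $z$ is dominated by a threshold set, which proves all the assertions. ∎

### Proof of Proposition 2

Let $A$ maximise $g(A)=L(A)^2-tV(A)$ over all subsets of $I$. Since $t\le H_c$, some nonempty set has $g\ge0=g(\emptyset)$. We may therefore take $A$ nonempty, and then $h(A)\ge t$.

Write $L=L(A)$. Neither removing $i\in A$ nor adding $j\in I\setminus A$ increases $g$. Expanding these two inequalities and dividing by $l_i$ and $l_j$ respectively gives

$$
t\beta_i\le2L-l_i,\qquad t\beta_j\ge2L+l_j. \tag{5}
$$

In particular $\beta_j-\beta_i>l_j/t$.

The counts are integers, so $y_j\ge1$ and $1-p_j\ge1/n_j$. Therefore

$$
1-\beta_j=(1-p_j)+\frac{p_jy_j}{n_j}\le2(1-p_j)y_j=2l_j .
$$

Combining the two estimates,

$$
\frac{o_j}{o_i}-1=\frac{\beta_j-\beta_i}{\beta_i(1-\beta_j)}>\frac1{2t\beta_i}.
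$$

Finally, $t\beta_i\le t$, and $t\beta_i\le2L\le2X$ by (5). ∎

### Proof of Proposition 3

The key (3) is a nondecreasing function of $o_i$, and hence of $\beta_i$. Moreover,

$$
o_j\ge\Big(1+\frac1{2\tau}\Big)o_i\quad\Longrightarrow\quad\kappa_j>\kappa_i. \tag{6}
$$

If $e_j>e_i$, this holds because the last term in (3) lies in $[0,2\tau)$. If $e_j=e_i$, the arguments of the two floors differ by at least $2^{-e_i}o_i\ge1$.

We may assume $I\ne\emptyset$. Fix $c$, and write $H=H_c$ and $\widehat H=\max_bh(A_b)$. Clearly $\widehat H\le H$. By Proposition 1, it suffices to prove the three claims for $H$ and $\widehat H$.

*Claim 1.* Apply Proposition 2 with $t=\min(H,\tau)$. By (6), every key in $A$ is smaller than every key in $I\setminus A$. So $A=A_b$ for some $b$, and $\widehat H\ge t$.

*Claim 2.* Apply the same argument with $t=H$, using $\min(H,2X)\le\tau$.

*Claim 3.* Take the set $A$ from the proof of Proposition 2 with $t=H$, so that $h(A)=H$. Put $s^*=2L(A)/H=2V(A)/L(A)$. By (5), $\beta_i<s^*<\beta_j$ for all $i\in A$ and $j\in I\setminus A$.

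Let $b=\kappa_i$ be the largest key in $A$. If $A=A_b$, we are done. Otherwise some stratum outside $A$ also has key $b$. Let $s$ be the largest $\beta_j$ among the strata with key $b$. Then $A_b=\{j\in I:\beta_j\le s\}$, and by (6) the ratio $\theta=s^*/s$ satisfies

$$
1>\theta>\frac{\beta_i}{s}\ge\frac{o_i}{s/(1-s)}>\frac{2\tau}{2\tau+1}.
$$

Put $\lambda=2/s=\theta L(A)/V(A)$. Among all $B\subseteq I$, the set $A_b$ maximises

$$2\lambda L(B)-\lambda^2V(B)=\lambda^2\sum_{j\in B}l_j(s-\beta_j).$$

Hence

$$
h(A_b)\ge2\lambda L(A)-\lambda^2V(A)=H\big(1-(1-\theta)^2\big)\ge H\big(1-(2\tau+1)^{-2}\big).\qquad∎
$$

### Proof of Theorem 1

**Lemma 1.** *At most $K$ integers in $[0,M)$, each of $O(w)$ bits, can be sorted in $O(K(1+\log_RM))$ time using $O(R)$ words of uninitialised memory.*

*Proof.* Use least-significant-digit radix sort in base $R$. It suffices to perform each stable pass in $O(K)$ time. If $R=K$, use counting sort.

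If $R=w$, keep an array of $w$ list headers and a one-word mask, initially zero, that marks the lists in use. To insert an element, first initialise its list and set its bit if that bit is zero, and then append the element. To collect the lists, repeatedly find and clear the most significant set bit, and prepend the corresponding list to the output. At most $K$ lists are touched. ∎

*Part (a).* Since $M\le8\tau w\le8\tau R$, Lemma 1 bounds the sorting step by $O(K(1+\log_R\tau))$. The other steps take $O(K)$ time. Proposition 3(1) gives $\min(\widehat T_\tau,\tau)=\min(T_{\rm prune},\tau)$.

*Part (b).* Take any positive integer $\tau\le R^{O(1)}$ with $\tau\ge2\ln(1/\delta)$, for instance $\tau=2R^{\lceil C\rceil}$. Then $Q(\tau)\le\delta$. If $T_{\rm prune}\le\tau$, then $\widehat T_\tau=T_{\rm prune}$. Otherwise both numbers are at least $\tau$, so both $p$-values are at most $\delta$. In either case, $Q(\widehat T_\tau)>\delta$ exactly when $Q(T_{\rm prune})>\delta$.

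*Part (c).* Assume $X\ge1$. Run Algorithm 1 with $\tau=R,R^2,R^4,\dots$, and stop when $\widehat T_\tau<\tau$ or $\tau\ge2X$. By Proposition 3 the last value is exact, and Proposition 1 turns the corresponding set into a maximiser.

The process stops no later than the first $\tau>\min(T_{\rm prune},2X)$. The last $\tau$ is therefore at most $\max(R,4\Lambda^2)$. The round with $\tau=R^{2^k}$ costs $O(2^kK)$, so the total cost is $O(K(1+\log_R(1+\Lambda)))$.

Alternatively, take $\tau=2X$ and sort the keys, which have $O(w)$ bits, by Han's algorithm [9]. This is exact by Proposition 3(2) and takes $O(K\log\log(K+4))$ time. Interleaving the two procedures gives the smaller of the two bounds. ∎

### Proof of Theorem 2

We keep one structure for each label. By Proposition 3(1) and $t\le\tau$, we have $T_{\rm prune}\ge t$ exactly when, for one of the labels, some nonempty $A_b$ satisfies $L(A_b)^2-tV(A_b)\ge0$. To maintain the maximum of these quantities, we adapt the bridge technique of Overmars and van Leeuwen [14].

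**The structure.** Build a balanced binary tree whose leaves are the $M$ buckets in order. Each node stores the sums of $l_i$ and $\beta_il_i$ over the strata in its buckets. It is *empty* if the first sum is zero.

To a node $\nu$ associate the set $\mathcal P_\nu$ of points $(L,L^2-tV)$, where $(L,V)$ runs over the prefix sums within $\nu$ that end at a nonempty leaf. This set is not stored. If the left child has sums $(L_0,V_0)$, then

$$
\mathcal P_\nu=\mathcal P_{\rm left}\cup\phi_{L_0,V_0}(\mathcal P_{\rm right}),\qquad
\phi_{L_0,V_0}(\xi,\eta)=(\xi+L_0,\ \eta+2L_0\xi+L_0^2-tV_0).
$$

The left part has $\xi\le L_0$ and the right part has $\xi>L_0$. The maps $\phi$ send nonvertical lines to nonvertical lines, preserve the relation "above", and compose by adding their subscripts. During a descent we can therefore express stored points in the coordinates of the starting node at constant cost per step.

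A node with two nonempty children also stores a *bridge*: one point from each part, such that no point of $\mathcal P_\nu$ lies above the line through them. Let $\sigma_\nu$ be the slope of this line. Since every point of the left part lies to the left of every point of the right part, we have:

$(*)$ The maximum of $\eta-\sigma\xi$ over $\mathcal P_\nu$ is attained in the left part if $\sigma\ge\sigma_\nu$, and in the right part if $\sigma\le\sigma_\nu$.

All descents pass directly through nodes with only one nonempty child. A query applies $(*)$ with $\sigma=0$, in the coordinates of the root, and finds a highest point in $O(\log M)$ time. If the root is empty, the answer is no.

**Finding a bridge.** Suppose the bridges below $\nu$ are known. For a nonempty node $a$ below $\nu$, let

$$f_a(\sigma)=\max\big(\eta-\sigma(\xi-L_0)\big),$$

where the maximum is over the points of $a$ in the coordinates of $\nu$. If $a$ is in the left subtree and $b$ in the right, then $f_a$ is nondecreasing, $f_b$ is strictly decreasing, and $f_a-f_b$ has exactly one zero.

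Start with $a$ and $b$ equal to the two children, and call this zero $\sigma^*$. It is the slope of the bridge we seek. We move $a$ and $b$ downward while preserving $f_a(\sigma^*)$ and $f_b(\sigma^*)$, so that $\sigma^*$ remains the zero of $f_a-f_b$. By $(*)$, one of the two nodes can be moved as soon as $\sigma^*$ has been compared with its bridge slope, $\sigma_a$ or $\sigma_b$, again taken in the coordinates of $\nu$. The stored bridges give $f_a(\sigma_a)$ and $f_b(\sigma_b)$. One comparison is always available in constant time:

- **Exactly one node is a leaf**, say $a$. Then $f_a(\sigma_b)$ can be evaluated directly, and the sign of $f_a(\sigma_b)-f_b(\sigma_b)$ compares $\sigma_b$ with $\sigma^*$.
- **Neither is a leaf, and $\sigma_a\ge\sigma_b$.** If $f_a(\sigma_a)\ge f_b(\sigma_b)$, then $f_a(\sigma_a)\ge f_b(\sigma_a)$, so $\sigma^*\le\sigma_a$. Otherwise $f_a(\sigma_b)\le f_a(\sigma_a)<f_b(\sigma_b)$, so $\sigma^*>\sigma_b$.
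- **Neither is a leaf, and $\sigma_a<\sigma_b$.** Take a bridge point of $b$. If it lies on or above the bridge line of $a$, then $f_b(\sigma_a)\ge f_a(\sigma_a)$, so $\sigma^*\ge\sigma_a$. Otherwise the line of $b$ is below the line of $a$ at that point and everywhere to its left. The bridge points of $a$ then lie above the line of $b$. Hence $f_a(\sigma_b)>f_b(\sigma_b)$, so $\sigma^*<\sigma_b$.

When both nodes are leaves, their points form a bridge. The time taken is proportional to the height of $\nu$.

**Costs.** The heights of all nodes sum to $O(M)$, which gives the bounds for construction and for changing $t$. Changing $x_i$ alters at most two leaves per label. Recomputing their $O(\log M)$ ancestors from the bottom up takes $O(\log^2M)$ time. ∎

### Proof of Theorem 3

We use Ben-Or's theorem [15]: a subset of $\mathbb R^K$ decided by an algebraic computation tree of depth $\Delta$ has at most $2^{O(\Delta+K)}$ connected components. The passage to integer inputs through leading terms follows an idea of Yao [16] and is given in full.

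Put $t=8K$, $q_i=r_i/N$ and $\mathcal C=[1/(2t),1/2]^K$. The numerator weights are $1-q_i$ for label 0 and $q_i$ for label 1, and the denominators agree. For $q\in\mathcal C$, label 0 therefore dominates, and Proposition 1 gives

$$
T_{\rm prune}=\frac N{N-1}\,G(q),\qquad G(q)=\max_{A\ne\emptyset}\frac{\big(\sum_{i\in A}(1-q_i)\big)^2}{\sum_{i\in A}q_i(1-q_i)}. \tag{7}
$$

The function $G$ is symmetric and continuous on $\mathcal C$. By the linearisation in the proof of Proposition 1, its defining maximum is attained on a prefix in increasing order of $q_i$.

**Lemma 2.** *There is a symmetric polynomial $\Phi$, computable with $O(K)$ operations, that is nonnegative on $\{q\in\mathcal C:G(q)\le t\}$. It has exactly $K!$ zeros in this set, all interior to $\mathcal C$.*

*Proof.* With $l_i=1-q_i$, $d_i=tq_i$ and $L=\sum_il_i$, define

$$
\Phi(q)=t\Big(\sum_il_id_i-L^2\Big)-\sum_il_id_i^2+\frac13\Big(4L^3-\sum_il_i^3\Big).
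$$

By symmetry, assume $q_1\le\dots\le q_K$. Put $L_j=\sum_{i\le j}l_i$ and $s_j=L_{j-1}+L_j$. Then

$$
l_js_j=L_j^2-L_{j-1}^2,\qquad 3l_js_j^2=4(L_j^3-L_{j-1}^3)-l_j^3 .
$$

Let $D_j=\sum_{i\le j}l_i(d_i-s_i)=t\sum_{i\le j}q_il_i-L_j^2$. Let $b_j=d_j+s_j$ for $j\le K$, and $b_{K+1}=t$. Telescoping and then summing by parts,

$$
\Phi=\sum_{j=1}^Kl_j(d_j-s_j)(t-d_j-s_j)=\sum_{j=1}^KD_j\,(b_{j+1}-b_j).
$$

The $b_j$ increase strictly, because the $d_j$ are nondecreasing, the $s_j$ increase strictly, and $b_K\le t/2+2K<t$. If $G(q)\le t$, then every $D_j\ge0$. So $\Phi\ge0$, with equality exactly when all the $D_j$ vanish.

That happens exactly when $tq_j=s_j=2L_{j-1}+1-q_j$ for all $j$. This recursion has the unique solution

$$
q_j^\circ=1-\frac t{t+1}\Big(\frac{t-1}{t+1}\Big)^{j-1}.
$$

These numbers increase strictly from $1/(t+1)$, and $q_j^\circ=s_j/t\le2K/t=1/4$. Hence $q^\circ$ is interior to $\mathcal C$. Every prefix has ratio $t$, so $G(q^\circ)=t$. The zeros are therefore the $K!$ permutations of $q^\circ$. ∎

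**Separated regions.** Choose pairwise disjoint open balls $B_\pi$ around these $K!$ zeros. By compactness there is $\eta>0$ such that

$$
Z=\{q\in\mathcal C:\ G(q)\le t,\ \Phi(q)\le\eta\}\subseteq\bigcup_\pi B_\pi .
$$

Slightly increasing all coordinates of a zero lowers every numerator in (7) and raises every denominator. So each $B_\pi$ contains a nonempty open set $U_\pi\subseteq\mathcal C$ on which $G<t$ and $\Phi<\eta$.

**Leading terms.** Take a correct tree of depth $\Delta$. By carrying numerators and denominators separately, we remove divisions at the cost of a constant factor in depth. Each test is then on a polynomial $f(N,r)$. Tests on the zero polynomial have a fixed outcome and can be ignored. For each of the finitely many other tests,

$$
N^{-\deg f}f(N,Nq)\longrightarrow f^*(q)\qquad\text{uniformly on }\mathcal C\text{ as }N\to\infty, \tag{8}
$$

where $f^*$ is the top homogeneous part of $f$ evaluated at $(1,q)$. It is a nonzero polynomial.

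Pick a rational point $q^\pi\in U_\pi$ at which no $f^*$ vanishes. For all large $N$ with $Nq^\pi$ integral, the input $(N,Nq^\pi)$ reaches one fixed leaf, which we assign to $\pi$. By (7), this leaf answers $T_{\rm prune}<t$.

Fix an assigned leaf, with tests $f_k$ and outcomes $\sigma_k\in\{-1,1\}$ along its path. Let

$$\mathcal O=\{q\in\mathcal C:\sigma_kf_k^*(q)>0\text{ for all }k\}.$$

For rational $q\in\mathcal O$, the input $(N,Nq)$ reaches this leaf for all large $N$ with $Nq$ integral. Correctness and (7) give $G(q)\le t$. Rational points are dense in $\mathcal O$, so $G\le t$ on all of $\mathcal O$.

**Counting components.** Choose $\varepsilon>0$ with $|f^*(q^\pi)|\ge2\varepsilon$ for all tests $f$ and all $\pi$. Then fix $N$ so large that every error in (8) is below $\varepsilon$. Define

$$
\mathcal W=\{q\in\mathcal C:\ \Phi(q)\le\eta,\ \ \sigma_kf_k(N,Nq)\ge\varepsilon N^{\deg f_k}\text{ for all }k\}.
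$$

Then $\mathcal W\subseteq\mathcal O$, and hence $\mathcal W\subseteq Z$. Also, $\mathcal W$ contains $q^\pi$ for every $\pi$ assigned to this leaf. These points lie in different balls, so they lie in different components of $\mathcal W$.

Membership in $\mathcal W$ is decided on real inputs by a tree of depth $O(\Delta+K)$: check the cube, evaluate $\Phi$, and repeat the computation along the path. By Ben-Or's theorem, at most $2^{O(\Delta+K)}$ permutations are assigned to this leaf. There are $2^{O(\Delta)}$ leaves, so $K!\le2^{O(\Delta+K)}$, and $\Delta=\Omega(K\log K)$. ∎
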